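# Model-free Screening for the Non-terminal Event under an Unknown Constant Copula: A Sharp Threshold for Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint screening of semi-competing risks data finds the covariates related to either event. It does not tell whether a covariate of the terminal event also acts on the non-terminal one. This question is studied with both regression functions unspecified and an unknown copula that does not vary with the covariates. Independent censoring, an overlap condition and stochastically ordered effects are assumed.

Given discrete covariates that determine the terminal margin, a rank procedure detects every effect exceeding a multiple of $\sqrt{\log(np)/n}$ plus the total probability of their rare configurations. A lower bound shows that the second term is unavoidable, up to an arbitrarily small power of $n$ in the meaning of "rare". For independent and identically distributed finite-valued covariates, effects of size $n^{-\kappa}$ and $\log p=o(n^{1-2\kappa}/\log n)$, an explicit sharp threshold is obtained for the number of terminal covariates, which need not be known. For fair binary covariates it is $\log_2 n$.

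*Keywords:* Clayton copula; Dependent censoring; Feature screening; Minimax threshold; Semi-competing risks data.

## 1. Introduction

Many clinical studies follow each patient for a non-terminal event, such as metastasis, and a terminal event, such as death. Death ends the observation of metastasis, while follow-up for death continues after metastasis. Such data are called semi-competing risks data (Fine et al., 2001). The two times are usually dependent. A gene that affects only survival therefore changes which patients remain under observation, and can appear to affect metastasis.

Regression methods handle this difficulty by modelling. Lin et al. (1996) and Peng and Fine (2006) leave the dependence unspecified but assume log-linear margins. Peng and Fine (2007) use a parametric copula. In high dimensions, Reeder et al. (2023) obtain error bounds for a parametric frailty model. For competing risks with an unknown copula, Lo and Wilke (2017) study the signs of covariate effects, and Shih et al. (2026) identify ratios of effects under exclusion restrictions.

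For ultra-high dimensional covariates, Peng (2019) and Lu et al. (2020) extended the sure screening of Fan and Lv (2008) to semi-competing risks. Lu et al. note that dependent censoring makes existing screening methods inapplicable to the non-terminal event, and they screen for both events together. In their breast cancer analysis, 34 of the 51 selected genes were also selected for death alone. Joint screening cannot say which of these act on metastasis.

In this paper we determine when that question can be answered without regression models. We assume a constant but unknown copula, independent censoring and overlap, and we measure stochastically ordered effects. There are three main results.

1. For any covariate distribution, a rank procedure screens for the non-terminal event at the usual rate, plus the probability of rare configurations of the discrete terminal covariates. That term cannot be removed, even when the copula is known (Theorems 1 and 2).
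2. For independent and identically distributed finite-valued covariates, we find the exact constant $\sigma^*$ such that $\sigma\log n$ unknown terminal covariates can be handled if $\sigma<\sigma^*$ and cannot if $\sigma>\sigma^*$ (Theorem 3).
3. If the terminal covariates are known and no configuration is rare, the data can be converted into a sample free of dependent censoring, at a logarithmic cost in sample size (Theorem 4).

Several ingredients have precedents. Comparing subjects at a common level of the selection error is the idea behind artificial censoring (Lin et al., 1996), trimming in selection models (Chen, 1997) and control variables (Imbens and Newey, 2009). Robins and Ritov (1997) described the curse of dimensionality under covariate-dependent missingness. The closest lower bound we know is that of Zeng et al. (2024), for average treatment effects with many discrete strata. Ours concerns the hypothesis of no effect in any stratum, with a known covariate distribution. It uses moment matching as in Wu and Yang (2016), and its mechanism resembles the hardness of Rényi entropy of non-integer order (Acharya et al., 2017).

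Section 2 presents the procedure and its properties. Section 3 gives examples and Section 4 a discussion. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Model-free Screening for the Non-terminal Event

Let $T_1$ and $T_2$ be the non-terminal and terminal times, $C$ the censoring time, and $\mathbf x=(X_1,\dots,X_p)^T$ the covariates. We observe $n$ independent copies of $(Y,\delta_1,Z,\delta_2,\mathbf x)$, where
$$Z=T_2\wedge C,\quad \delta_2=I(T_2\le C),\quad Y=T_1\wedge Z,\quad \delta_1=I(T_1\le Z).$$
Write $S_j(t|\mathbf x)=\Pr(T_j>t|\mathbf x)$. Throughout, $S_2(\cdot|\mathbf x)$ is continuous and
$$\Pr(T_1>t_1,T_2>t_2|\mathbf x)=K\{S_1(t_1|\mathbf x),S_2(t_2|\mathbf x)\}\tag{1}$$
for some copula $K$. All of $K$, $S_1$ and $S_2$ are unknown. Model (1) holds whenever $\log T_j=g_j(\mathbf x)+e_j$, with arbitrary functions $g_j$ and continuous errors $(e_1,e_2)$ independent of $\mathbf x$.

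We may take $\{T_j>t\}=\{V_j<S_j(t|\mathbf x)\}$, where $(V_1,V_2)\sim K$ is independent of $\mathbf x$ and $V_2=S_2(T_2|\mathbf x)$.

Let $\mathcal A_j$ index the covariates on which $S_j(\cdot|\mathbf x)$ depends. Our target is $\mathcal A_1$. We call $X_k$ *null* if it is independent of the random function $S_1(\cdot|\mathbf x)$. This holds if $X_k$ is independent of $\mathbf x_{\mathcal A_1}$. A null covariate may affect $T_2$.

Fix times $0<t_0<\tau$. Call $(c,t)$ *ordered* for $X_k$ if the laws of $S_1(t|\mathbf x)$ given $X_k\le c$ and given $X_k>c$ are stochastically ordered, in either direction. The effect size is
$$\omega_k=\sup\big\{|\mathrm{cov}\{I(X_k\le c),I(T_1>t)\}|:\ t\le t_0,\ (c,t)\text{ ordered}\big\},$$
with $\sup\emptyset=0$. It refers to the uncensored $T_1$. Every pair is ordered if, for example, the covariates are independent and $S_1$ is monotone in $X_k$.

A *profile* is a fixed, finite-valued function $W=W(\mathbf x)$. Put $\pi(w)=\Pr(W=w)$ and
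$$\Delta=E\sup_t|S_2(t|\mathbf x)-S_2(t|W)|,\qquad M(y)=\Pr\{\pi(W)\le y\}.$$
The main case is $W=\mathbf x_{\mathcal A_2}$ with discrete covariates, for which $\Delta=0$. The quantity $M(y)$ is the probability of having a rare profile.

To motivate the procedure, suppose that $\Delta=0$ and fix integers $1\le r\le m$. A subject is outlived by fewer than $r$ of $m$ other subjects with the same profile with probability $b(V_2)$, where
$$b(v)=\Pr\{\mathrm{Bin}(m,v)<r\}.$$
Moreover,
$$E\{b(V_2)I(T_1>t)|\mathbf x\}=\psi\{S_1(t|\mathbf x)\},\qquad \psi(v)=E\{b(V_2)I(V_1<v)\}.\tag{2}$$
The terminal regression has disappeared from (2) exactly, for every $m$. Away from $r/m$, the function $b$ is exponentially close to a step function. It can therefore give almost no weight to early deaths, whose $T_1$ is hidden.

The procedure has three steps.

**Step 1.** From the first $\lfloor n/2\rfloor$ subjects, compute the Kaplan–Meier estimator $\hat G$ of $G(t)=\Pr(C>t)$. Among the other subjects, retain each one with $\delta_2=1$ or $Z>\tau$ independently with probability $\hat G(\tau)/\hat G(Z\wedge\tau)$. Number the retained subjects $1,\dots,N$. If $\hat G(\tau)=0$ or $N=0$, select nothing.

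**Step 2.** Let $N_i$ count the other retained subjects with profile $W_i$. Let $R_i$ count those among them with larger $Z$, breaking ties by index. For $l\ge m$, let $h(R,l)$ be the probability that a random $m$-subset of $l$ objects, $R$ of which are marked, contains fewer than $r$ marked objects. Put $h=0$ for $l<m$, and set
$$h_i=h(R_i,N_i),\qquad \phi_i=\min\{1,(N_i-m)_+/m\}.$$
For $t\le\tau$, define
$$\hat\xi_i(t)=\phi_i\{h_i+(1-h_i)I(Z_i>\tau)\}I(Y_i>t),$$
$$\hat e(t)=\frac1N\sum_{i=1}^N\{1-\phi_i+\phi_ih_iI(Z_i\le t)+\phi_i(1-h_i)I(Z_i>\tau)\}.$$
The statistic $\hat e(t)$ bounds the error caused by rare profiles, early deaths and limited follow-up.

**Step 3.** Let $\hat\Gamma_k(c,t)$ be the sample covariance, with divisor $N$, of $I(X_{ki}\le c)$ and $\hat\xi_i(t)$. Define
$$\hat\omega_k=\max_{1\le r\le m\le n}\ \sup_{c,\ t\le\tau}\{|\hat\Gamma_k(c,t)|-\hat e(t)\},\qquad \hat{\mathcal A}_1=\{k:\hat\omega_k\ge\gamma_n\}.$$

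We call this survival-rank matched sure independence screening (SRM-SIS). It runs in polynomial time and does not estimate the copula.

### 2.2. Theoretical Properties

For a constant $\eta\in(0,1)$, we use two assumptions.

**(A1):** $C$ is independent of $(T_1,T_2,\mathbf x)$, and $\Pr(Z>\tau)\ge\eta$.

**(A2):** For some $u\in(0,1)$, almost surely $S_2(\tau|\mathbf x)\le u$ and $S_2(t_0|\mathbf x)\ge u+\eta$. Also, $K(v',u)-K(v,u)\ge\eta(v'-v)$ for all $v<v'$.

Assumption (A2) is the overlap condition. Its first part says that all terminal survival curves pass through a common band between $t_0$ and $\tau$. Its second part says that no value of $T_1$ rules out long survival. The Clayton copula $K(v,v')=(v^{-\theta}+v'^{-\theta}-1)^{-1/\theta}$, $\theta>0$, satisfies the second part whenever $\eta\le u^{1+\theta}$.

**Theorem 1.** *(Sure Screening Property) Assume (1) and (A1). There are positive constants $d_1,d_2,d_3$, depending only on $\eta$, with the following property. For any covariate distribution, any profile and any $\gamma_n\in(0,1]$ with $\gamma_n\ge4\Delta$, with probability at least $1-d_1pn^4\exp(-d_2n\gamma_n^2)$:*

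*(i) $\hat{\mathcal A}_1$ contains no null covariate;*

*(ii) if (A2) holds, $\hat{\mathcal A}_1$ contains every $k$ with*
$$\omega_k\ge d_3\{\gamma_n+M(d_3\log n/n)\}.$$

When $\Delta=0$, we can take $\gamma_n$ of order $\sqrt{\log(np)/n}$. A constant multiple of $\log n$ subjects per profile then suffices to detect effects of size $n^{-\kappa}$, $\kappa<1/2$, with $\log p=o(n^{1-2\kappa})$. The next theorem shows that rare profiles are an obstacle for every method.

**Theorem 2.** *(Lower Bound) Fix $a>0$, an irrational $\theta>0$, $u=1/2$ and $\eta\le2^{-2-\theta}$. There are a copula $K_\theta$ and a constant $d_4=d_4(a,\theta)>0$ such that the following holds.*

*Take any covariate distribution and profile, possibly depending on $n$, for which $I(X_1\le c)$ is a function of $W$. Consider the models with this covariate distribution and copula $K_\theta$ that satisfy (1), (A1), (A2) and $\Delta=0$. Let $\mathcal P_0$ consist of those in which $T_1$ is independent of $\mathbf x$, and $\mathcal P_1$ of those in which*
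$$\omega_1\ge d_4\,\mathrm{var}\{I(X_1\le c)\}\,M(n^{-1-a}).\tag{3}$$
*Then every selection rule $\hat{\mathcal A}$ satisfies*
$$\sup_{\mathcal P_0}\Pr(1\in\hat{\mathcal A})+\sup_{\mathcal P_1}\Pr(1\notin\hat{\mathcal A})\ge1-O(n^{-1}).$$
*The same holds for the Clayton copula with parameter $\theta$, if the right side of (3) is multiplied by $n^{-a}$.*

The rule in Theorem 2 may know the copula, the profile and the covariate distribution. For comparison, suppose that the two events are independent given $\mathbf x$. Then the pairwise contrast $I(Y_i>t,Z_j>t)-I(Y_j>t,Z_i>t)$ has conditional mean zero whenever $S_1(t|\mathbf x_i)=S_1(t|\mathbf x_j)$. Under dependence, the proof of Theorem 2 shows that no fixed number of subjects per profile is enough.

We now let $\mathcal A_2$ be unknown. Suppose that $X_1,\dots,X_p$ are independent, each taking the same $L\ge2$ values with fixed positive probabilities $q_1,\dots,q_L$. Fix $\kappa\in(0,1/2)$ and $\sigma>0$, and let $p\ge s=\lfloor\sigma\log n\rfloor$.

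Let $\mathcal M_n$ be the class of models satisfying (1), (A1), (A2) and $|\mathcal A_2|\le s$, for given $t_0,\tau,u,\eta$. A rule *succeeds* if
$$\{k:\omega_k\ge n^{-\kappa}\}\subseteq\hat{\mathcal A}\subseteq\mathcal A_1.$$
Define
$$\sigma^*=\sup_{\lambda>\kappa}\frac{\lambda-\kappa}{\log\sum_{l=1}^Lq_l^{1-\lambda}}.$$

**Theorem 3.** *(Sharp Threshold) In this setting:*

*(i) If $\sigma<\sigma^*$ and $\log p=o(n^{1-2\kappa}/\log n)$, some rule succeeds with probability tending to one, uniformly over $\mathcal M_n$.*

*For the converse statements, let $u=1/2$ and $\eta\le1/16$.*

*(ii) If $\sigma>\sigma^*$, every rule fails with probability at least $1/2-o(1)$ on some model in $\mathcal M_n$.*

*(iii) If $\log p/n^{1-2\kappa}\to\infty$, every rule fails with probability $1-o(1)$ on some model in $\mathcal M_n$.*

Part (i) places no bound on $|\mathcal A_1|$ and no signal condition on the terminal covariates. Their effects may be arbitrarily weak, or may consist only of interactions. The rule in (i) chooses the profile by searching all sets of at most $s$ covariates.

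Our last result needs neither independent covariates nor ordered effects.

**Theorem 4.** *(Removal of Dependent Censoring) Assume (1), (A1) and (A2). Suppose that a known profile has $\Delta=0$ and $\pi(W)\ge(\log n)^3/n$ almost surely. Put $n'=\lfloor n/(\log n)^2\rfloor$.*

*There is a randomized transformation of the data, using only $W,t_0,\tau,u,\eta$, whose output is within total variation distance $O\{(\log n)^{-1/2}\}$ of $n'$ independent copies of $(\mathbf x,\tilde T\wedge t_0)$. Here $\mathbf x$ has its original law and*
$$\Pr(\tilde T>t|\mathbf x)=\tilde\psi\{S_1(t|\mathbf x)\},$$
*where $\tilde\psi$ is an increasing bijection of $[0,1]$, free of $\mathbf x$, with slopes between $\eta/2$ and $2/\eta$.*

Thus $\tilde T\wedge t_0$ and $T_1\wedge t_0$ have the same active covariates. Differences between conditional survival curves are preserved up to constants. Any model-free selection method for complete data can be applied to the output.

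## 3. Examples

**Example 1.** If the $L$ levels are equally likely, then $\sigma^*=1/\log L$ for every $\kappa$. The threshold is $\log_Ln$ terminal covariates. For unequal probabilities, as with genotypes, $\sigma^*$ tends to the reciprocal of the Shannon entropy of $(q_l)$ as $\kappa\downarrow0$.

**Example 2.** The limit on $|\mathcal A_2|$ disappears in the absence of interactions. Let the covariates be independent Bernoulli variables with means in $[\eta,1-\eta]$, and let
$$H_j(T_j)=\mathbf x^T\beta_j+e_j,\qquad j=1,2.$$
The $H_j$ are unknown, continuous and strictly increasing. The errors are continuous and independent of $\mathbf x$, with any joint law.

Given $X_k$ alone, the transformed times are shifts of a vector independent of $X_k$. So (1) holds with $X_k$ in place of $\mathbf x$. Suppose that (A1) and (A2) hold for each of these marginal models. Apply Theorem 1 to each with $W=X_k$ and $\sqrt{\log(np)/n}\ll\gamma_n\ll n^{-\kappa}$. A union bound gives success with probability tending to one when $\log p=o(n^{1-2\kappa})$, however many coefficients are nonzero.

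**Example 3.** Suppose that $\mathcal A_2$ is known and of fixed size $s$, that $\mathbf x_{\mathcal A_2}$ is uniform on $[0,1]^s$, and that $S_2(t|\cdot)$ is Lipschitz uniformly in $t$. Take as profiles equal cubes with volume of order $(\log n)^2/n$. Under (A1) and (A2), Theorem 1 detects effects of order
$$\sqrt{\log(np)/n}+\{(\log n)^2/n\}^{1/s}.$$

Some smoothness is necessary. Let $X_1$ be uniform, and let $W$ record which of $2n^2$ equal intervals contains it. Theorem 2 with $a=1$ shows that an effect of constant size can then be undetectable.

## 4. Summary and Discussion

Under a constant copula and overlap, covariates can be attributed to the non-terminal event without a regression model for either event. For discrete covariates, what limits this is the probability of rare terminal profiles. For independent and identically distributed finite-valued covariates, the limit is the explicit threshold of Theorem 3.

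If the copula varies with $\mathbf x$, Theorem 1(i) and its proof remain valid for covariates independent of the pair formed by $S_1(\cdot|\mathbf x)$ and the conditional copula. A selected covariate may then be related to either member of that pair.

Several questions remain. We do not claim that the rate in Example 3 is sharp, and Theorem 3 does not cover $\sigma=\sigma^*$. The search in Theorem 3(i) is not polynomial in time. Finite-sample performance has not been studied here.

## References

Acharya, J., Orlitsky, A., Suresh, A.T., Tyagi, H., 2017. Estimating Rényi entropy of discrete distributions. IEEE Transactions on Information Theory 63, 38–56.

Bitouzé, D., Laurent, B., Massart, P., 1999. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Annales de l'Institut Henri Poincaré (B) 35, 735–763.

Chen, S., 1997. Semiparametric estimation of the Type-3 Tobit model. Journal of Econometrics 80, 1–34.

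Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer.

Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B 70, 849–911.

Fine, J., Jiang, H., Chappell, R., 2001. On semi-competing risks data. Biometrika 88, 907–919.

Goldenshluger, A., Lepski, O., 2011. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. The Annals of Statistics 39, 1608–1632.

Imbens, G., Newey, W., 2009. Identification and estimation of triangular simultaneous equations models without additivity. Econometrica 77, 1481–1512.

Lin, D., Robins, J., Wei, L., 1996. Comparing two failure time distributions in the presence of dependent censoring. Biometrika 83, 381–393.

Lo, S., Wilke, R., 2017. Identifiability of the sign of covariate effects in the competing risks model. Econometric Theory 33, 1186–1217.

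Lu, S., Chen, X., Xu, S., Liu, C., 2020. Joint model-free feature screening for ultra-high dimensional semi-competing risks data. Computational Statistics and Data Analysis 147, 106942.

McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press, 148–188.

Peng, L., Fine, J., 2006. Rank estimation of accelerated lifetime models with dependent censoring. Journal of the American Statistical Association 101, 1085–1093.

Peng, L., Fine, J., 2007. Regression modeling of semicompeting risks data. Biometrics 63, 96–108.

Peng, M., 2019. Analysis of complex survival data subject to semi-competing risks. Ph.D. thesis, Nanyang Technological University.

Reeder, H., Lu, J., Haneuse, S., 2023. Penalized estimation of frailty-based illness-death models for semi-competing risks. Biometrics, doi:10.1111/biom.13761.

Robins, J., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine 16, 285–319.

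Shih, J.-H., Lo, S., Wilke, R., 2026. Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory 62, 3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y., Kennedy, E., 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix: Lemmas and Proofs of the Theorems

The letters $d$ and $D$ denote positive constants that may change between occurrences. In the upper bounds they depend only on $\eta$. Let $P$ be the law of $(T_1,T_2,\mathbf x)$, and define
$$\Gamma_k^W(c,t)=\mathrm{cov}\big[I(X_k\le c),\ b\{S_2(T_2|W)\}I(T_1>t)\big],$$
$$\Gamma_k(c,t)=\mathrm{cov}\big[I(X_k\le c),\ \psi\{S_1(t|\mathbf x)\}\big].$$

Extend the decreasing function $b$ by constants outside $[0,1]$. If $V$ is uniform and $|V'-V|\le z$, then
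$$E|b(V')-b(V)|\le\int_0^1\{b(v-z)-b(v+z)\}\,dv\le2z.\tag{A.1}$$
Applying this to $V_2$ conditionally on $\mathbf x$, and using (2), gives
$$|\Gamma_k^W-\Gamma_k|\le2\Delta.\tag{A.2}$$

**Lemma 1.** *Assume (A1), and put $\zeta=3\sup_{t\le\tau}|\hat G(t)/G(t)-1|$. Then $\Pr(\zeta>z)\le De^{-dnz^2}$.*

*Conditionally on a first half-sample with $\zeta\le\eta/4$, we have $N\ge\eta n/8$ with probability at least $1-e^{-dn}$. Given also $N$, the retained subjects are independent with a common law $P'$. The density $dP'/dP$ lies in $[1-\zeta,1+\zeta]$, and so does the corresponding conditional density given any profile.*

*Proof.* Let $S_2(t)=\Pr(T_2>t)$. Bitouzé et al. (1999) show that, for a sample of size $l$ and an absolute constant $D_0$,
$$\Pr\{\sqrt l\,\|S_2(\hat G-G)\|_\infty>y\}\le2.5\exp(-2y^2+D_0y).$$
Since $S_2G\ge\eta$ on $[0,\tau]$, the tail bound follows.

Given $(T_1,T_2,\mathbf x)$, a subject is retained with probability $\hat G(\tau)G(T_2\wedge\tau)/\hat G(T_2\wedge\tau)$. This is at least $\eta/2$, and the ratio of any two of its values lies in $[1-\zeta,1+\zeta]$. Bayes' formula and the binomial Chernoff bound give the other claims. □

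Under (A2), put $m_0=\lceil16\eta^{-2}\log n\rceil$ and $r_0=\lceil m_0(u+\eta/2)\rceil$.

**Lemma 2.** *Assume (A2), and let $n\ge2$ and $(m,r)=(m_0,r_0)$. Then*
$$b(u+\eta/4)\ge1-n^{-2},\qquad b(u+3\eta/4)\le n^{-2}.\tag{A.3}$$
*The slopes of $\psi$ lie in $[\eta/2,1]$, and $\sup_{c,\,t\le t_0}|\Gamma_k(c,t)|\ge\eta\omega_k/2$.*

*Proof.* Hoeffding's inequality gives (A.3). For $v<v'$,
$$v'-v\ge\psi(v')-\psi(v)\ge b(u)\{K(v',u)-K(v,u)\}\ge\eta(v'-v)/2.$$

Put $Q(v)=\mathrm{cov}[I(X_k\le c),I\{S_1(t|\mathbf x)>v\}]$. Then
$$\Gamma_k(c,t)=\int_0^1Q\psi'\,dv,\qquad \mathrm{cov}\{I(X_k\le c),I(T_1>t)\}=\int_0^1Q\,dv.$$
For an ordered pair, $Q$ has constant sign. The last claim follows. □

**Lemma 3.** *Assume (A1), and fix a profile and $z\in(0,1]$. With probability at least $1-Dpn^4e^{-dnz^2}$, for all $k$, $c$, $t\le\tau$ and $r\le m\le n$,*
$$|\hat\Gamma_k(c,t)-\Gamma_k^W(c,t)|\le\hat e(t)+z.\tag{A.4}$$
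*Under (A2), the event can be chosen so that also, for $(m,r)=(m_0,r_0)$,*
$$\sup_{t\le t_0}\hat e(t)\le2M(D\log n/n)+z.\tag{A.5}$$

*Proof.* By enlarging $D$, we may assume that $n$ is large and $z\ge n^{-1/2}$. Put $z'=\eta z/100$. By Lemma 1, we may condition on the first half-sample and on $N$, with $\zeta\le z'$ and $N\ge\eta n/8$.

Permuting the ranks of the subjects with $Z>\tau$ within a profile changes neither $\hat\xi_i$ nor $\hat e$. We may therefore compute all $R_i$ from the true times $T_{2i}$, which have no ties.

*An ideal response.* Let $S_2'$ denote conditional survival under $P'$. Put
$$V_i'=S_2'(T_{2i}|W_i),\qquad H_i=\phi_ih_i+(1-\phi_i)b(V_i').$$
Given subject $i$ and $N_i\ge m$, each other subject with the same profile independently outlives $i$ with probability $V_i'$. So the conditional mean of $h_i$ is $b(V_i')$, and
$$E(H_i|\text{subject }i)=b(V_i').\tag{A.6}$$

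In each of the cases $Z_i\le t$, $t<Z_i\le\tau$ and $Z_i>\tau$, the difference $|\hat\xi_i(t)-H_iI(T_{1i}>t)|$ is at most the $i$th summand of $\hat e(t)$. Replacing $\hat\xi_i(t)$ by $H_iI(T_{1i}>t)$ therefore changes $\hat\Gamma_k$ by at most $\hat e(t)$.

*Bounded differences.* Consider any sum
$$\sum_i(a_i+a_i'\phi_i+a_i''\phi_ih_i),\tag{A.7}$$
whose coefficients are fixed functions of subject $i$, bounded by one in absolute value. Insert a new subject into a profile with $l+1$ members. Their $\phi_i$ change only if $m\le l<2m$, so the total change in the $\phi_i$ is at most 2.

If $l\ge m$, then
$$h(R+1,l+1)\le h(R,l)\le h(R,l+1).$$
To see this, couple the random subsets by letting the new object replace a random member with probability $m/(l+1)$. The old and new values of $h_i$ both lie between these bounds with $R=R_i$. The old ranks are $0,\dots,l$, so the total change in the $h_i$ is at most 1 by telescoping. If $l<m$, all $\phi_i$ in the profile remain zero.

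An insertion thus changes (A.7) by at most $3+2\cdot2+1=8$, and a replacement by at most 16. By McDiarmid's (1989) inequality, (A.7) divided by $N$ is within $z'$ of its mean except with probability $2\exp(-Nz'^2/128)$.

*Uniformity.* The last bound applies to $N^{-1}\sum_iI(X_{ki}\le c)$ and to
$$N^{-1}\sum_iH_iI(X_{ki}\le c,\ T_{1i}>t),\tag{A.8}$$
including $c=\infty$. For each of $X_k$ and $T_1$, there are $O(n)$ open or closed half-lines that bracket all half-lines within $P'$-probability $1/n$. Since $0\le H_i\le1$, a union bound over $O(pn^4)$ choices gives uniform deviations of at most $z'+2/n$.

Under $P$, the variable $S_2(T_2|W)$ is uniform and differs from $V'$ by at most $\zeta$. By (A.6), Lemma 1 and (A.1), the mean of (A.8) is within $3\zeta$ of
$$E\big[b\{S_2(T_2|W)\}I(X_k\le c,\ T_1>t)\big].$$
Hence each of the three averages in the ideal sample covariance is within $5z'$ of its counterpart in $\Gamma_k^W$. This proves (A.4).

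*The error statistic.* The function $\hat e(t)$ is increasing, and $N\hat e(t_0)$ has the form (A.7). By (A2),
$$T_2\le t_0\ \Rightarrow\ V'\ge u+3\eta/4,\qquad T_2>\tau\ \Rightarrow\ V'\le u+\eta/4.\tag{A.9}$$
With (A.3), this gives $E\hat e(t_0)\le\Pr(N_1<2m_0)+2n^{-2}$.

If $\pi(w)>D\log n/n$ with $D$ large, the Chernoff bound gives $\Pr(N_1<2m_0|W_1=w)\le n^{-2}$. The remaining profiles have $P'$-probability at most $2M(D\log n/n)$. Concentration of $\hat e(t_0)$ now proves (A.5). □

**Lemma 4.** *For every irrational $\theta>0$ and integer $m\ge1$, there are $\epsilon\in(0,1)$ and probability measures $\Pi_0,\Pi_1$ on $[3/4,1]$ such that*
$$\int A^{i+\theta j}\,d\Pi_0(A)=(1+\epsilon)^j\int A^{i+\theta j}\,d\Pi_1(A),\qquad 0\le i,j\le m.$$

*Proof.* Let $\Pi_1$ be uniform. The exponents $i+\theta j$ are distinct, so the functions $A^{i+\theta j}$ are linearly independent in $L^2(\Pi_1)$. Let $\mu_{ij}$ be their means, and let $g_{ij}$ be the dual basis of their span. Define
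$$\frac{d\Pi_0}{d\Pi_1}=1+\sum_{i,j}\{(1+\epsilon)^j-1\}\mu_{ij}g_{ij}.$$
The $g_{ij}$ are bounded, so this density is positive for small $\epsilon$. The moment identities follow from duality. The case $i=j=0$ shows that $\Pi_0$ has mass one. □

**Proof of Theorem 1.** Apply Lemma 3 with $z=\gamma_n/4$. For a null covariate, $\Gamma_k=0$ for every $(m,r)$. Then (A.2) and (A.4) give $\hat\omega_k\le2\Delta+z<\gamma_n$, which proves (i).

For (ii), use $(m_0,r_0)$. Lemmas 2 and 3 and (A.2) give
$$\hat\omega_k\ge\frac\eta2\omega_k-2\Delta-z-2\sup_{t\le t_0}\hat e(t)\ge\frac\eta2\omega_k-\frac54\gamma_n-4M(D\log n/n).$$
This is at least $\gamma_n$ when $d_3$ is large enough. □

**Proof of Theorem 2.** *The copulas.* Put $v_0=1-1/\{2(1+\theta)\}$, and let $V_2$ be uniform. Given $V_2$, let $V_1$ be uniform on $(v_0,1)$ with probability $V_2^\theta/2$, and uniform on $(0,v_0)$ otherwise. Then $V_1$ is uniform, and we let $K_\theta$ be the joint distribution function.

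The slope of $K_\theta(\cdot,1/2)$ is $2^{-1-\theta}$ above $v_0$ and at least $1/4$ below it. So $K_\theta$, like the Clayton copula, satisfies the second part of (A2).

For both copulas,
$$\Pr(V_1\ge v|V_2)=g(yV_2^\theta),$$
with the following parametrizations:

- For $K_\theta$, $g(z)=z$ and $v=1-y/(1+\theta)$, where $0\le y\le1/2$.
- For the Clayton copula, $g(z)=1-(1+z)^{-1-1/\theta}$ and $v=(1+y)^{-1/\theta}$.

*The models.* After an increasing change of time, assume $t_0=2$ and $\tau=3$. Take $C=5$. Give each profile $w$ parameters $A_w\in[3/4,1]$ and $y_w$, and let $v_w$ correspond to $y_w$.

Let $S_2(\cdot|w)$ interpolate linearly the values $1,A_w,A_w,0$ at the times $0,1,2,4$. Let $T_1=3/2$ if $V_1\ge v_w$, and $T_1=6$ otherwise. Then (A1) and (A2) hold and $\Delta=0$.

Given $\mathbf x$, an observation has one of three types:

- The subject dies at a time in $(0,1)$, with density $1-A_w$.
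- The subject has the non-terminal event and dies at time $4-2z$, $z\in(0,1)$, with density $A_wg(y_wA_w^\theta z^\theta)$ in $z$.
- The subject dies at time $4-2z$ without the event, with density $A_w\{1-g(y_wA_w^\theta z^\theta)\}$ in $z$.

*The priors.* Split the profiles with $\pi(w)\le n^{-1-a}$ according to $I(X_1\le c)$. Let $\mathcal R$ be the part with larger probability, so that $\Pr(W\in\mathcal R)\ge M(n^{-1-a})/2$.

Apply Lemma 4 with $m=\lceil2/a\rceil$. Take $y=1/4$ for $K_\theta$, and $y=n^{-a}$ for the Clayton copula. Outside $\mathcal R$, set $(A_w,y_w)=(1,y)$. Independently for $w\in\mathcal R$, set
$$\text{prior 0:}\ \ A_w\sim\Pi_0,\ y_w=y;\qquad\quad\text{prior 1:}\ \ A_w\sim\Pi_1,\ y_w=(1+\epsilon)y.$$

In every model from prior 0, $T_1$ is independent of $\mathbf x$. In every model from prior 1, $S_1(2|\mathbf x)$ takes one value on $\mathcal R$ and another off it, and these differ by at least $dy$. Laws on two points are stochastically ordered. As $\mathcal R$ lies on one side of the cut,
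$$\omega_1\ge dy\,\mathrm{var}\{I(X_1\le c)\}\Pr(W\in\mathcal R).$$
The two priors are therefore supported on $\mathcal P_0$ and $\mathcal P_1$.

*Comparison of the mixtures.* The covariates have the same law under both priors. Some profile in $\mathcal R$ contains more than $m$ subjects with probability at most
$$\sum_{w\in\mathcal R}\{n\pi(w)\}^{m+1}\le n^{1-am}\le n^{-1}.$$
Condition on covariates outside this event. Both mixtures are then products over profiles.

In a profile of $\mathcal R$, the likelihood is a polynomial of degree at most $m$ in $A_w$, multiplied by a smooth function of $B_w=y_wA_w^\theta$. By Lemma 4, $E(A_w^iB_w^j)$ is the same under both priors for all $i,j\le m$.

For $K_\theta$, the smooth function is a polynomial of degree at most $m$, so the two mixture likelihoods are equal. For the Clayton copula, its Taylor polynomial of degree $m$ has error at most $Dy^{m+1}\le Dn^{-2}$, uniformly in the observations. The sample space of the profile has measure at most $3^m$, and at most $n$ profiles are occupied.

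In both cases the two mixtures are within total variation distance $O(n^{-1})$. The bound on the sum of the error probabilities follows. □

**Proof of Theorem 3.** Put $\Lambda(\lambda)=\log\sum_lq_l^{1-\lambda}$ and $\ell=\min_l\log(1/q_l)>0$. Then $\Lambda(\lambda)\ge\ell\lambda$ for $\lambda\ge0$.

*(i)* Choose $\lambda$ with $\lambda-\sigma\Lambda(\lambda)>\kappa$. For every set $B$ with $|B|\le s$, Markov's inequality shows that the profile $\mathbf x_B$ satisfies
$$M(D\log n/n)\le(D\log n/n)^\lambda e^{s\Lambda(\lambda)}=o(n^{-\kappa}).$$

Use $(m_0,r_0)$, and write $\hat\Gamma^B$ and $\Gamma^B$ for the sample and population covariances with this profile. Let $\|\cdot\|$ be the supremum over $k$, $c$ and $t\le t_0$. There are at most $(p+1)^s$ sets $B$, and $s\log(p+1)=o(n^{1-2\kappa})$. Lemma 3 and a union bound give a sequence $\epsilon_n=o(n^{-\kappa})$ such that
$$\max_{|B|\le s}\|\hat\Gamma^B-\Gamma^B\|\le\epsilon_n\tag{A.10}$$
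with probability tending to one, uniformly over $\mathcal M_n$.

We choose the profile by pairwise comparisons, in the manner of Goldenshluger and Lepski (2011). Let $\hat B$ minimize, over $|B|\le s$,
$$J(B)=\max_{|B'|\le s}\|\hat\Gamma^{B'}-\hat\Gamma^{B'\cap B}\|.$$

The covariates are independent, so $S_2(\cdot|\mathbf x_B)=S_2(\cdot|\mathbf x_{B\cap\mathcal A_2})$. Hence
$$\Gamma^B=\Gamma^{B\cap\mathcal A_2},\qquad \Gamma^{\mathcal A_2}=\Gamma.$$
On (A.10), it follows that $J(\hat B)\le J(\mathcal A_2)\le2\epsilon_n$. Taking $B'=\mathcal A_2$ in $J(\hat B)$ gives $\|\Gamma-\Gamma^{\hat B}\|\le4\epsilon_n$. Therefore $\|\hat\Gamma^{\hat B}-\Gamma\|\le5\epsilon_n$.

Select $k$ when $\sup_{c,\,t\le t_0}|\hat\Gamma^{\hat B}_k(c,t)|\ge\eta n^{-\kappa}/4$. If $k\notin\mathcal A_1$, then $\Gamma_k=0$. If $\omega_k\ge n^{-\kappa}$, then $\sup|\Gamma_k|\ge\eta n^{-\kappa}/2$ by Lemma 2. The rule therefore succeeds on (A.10) for large $n$.

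*(ii)* Put $a=(\sigma-\sigma^*)\ell/2$. The definition of $\sigma^*$ gives $\lambda-\sigma^*\Lambda(\lambda)\le\kappa$ for all $\lambda\ge0$. Consequently,
$$(1+a)\lambda-\sigma\Lambda(\lambda)\le\min\{\kappa-a\lambda,\ (1+a)\lambda\}\le\kappa':=\frac{1+a}{1+2a}\,\kappa<\kappa.$$

Take $W=(X_1,\dots,X_s)$. Then $-\log\pi(W)$ is a sum of $s$ independent variables with cumulant generating function $\Lambda$. Cramér's theorem for closed half-lines (Dembo and Zeitouni, 1998, Corollary 2.2.19) states that
$$s^{-1}\log\Pr\{-\log\pi(W)\ge sy\}\to-\sup_{\lambda\ge0}\{\lambda y-\Lambda(\lambda)\}.$$
With $y=(1+a)/\sigma$, this gives $M(n^{-1-a/2})\ge n^{-\kappa'-o(1)}$.

Apply Theorem 2 with $\theta=\sqrt2$, with $a/2$ in place of $a$, and with a nontrivial cut of $X_1$. Both classes lie in $\mathcal M_n$. In $\mathcal P_0$ we have $\mathcal A_1=\emptyset$, and in $\mathcal P_1$ we have $\omega_1\ge n^{-\kappa}$ for large $n$. This proves (ii).

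*(iii)* Use the time distributions from the proof of Theorem 2, with $A_w=1$ and the independence copula. Fix a nontrivial cut $c$. In model $k$, let
$$\Pr(T_1=3/2|\mathbf x)=\frac14+\frac{n^{-\kappa}I(X_k\le c)}{\mathrm{var}\{I(X_k\le c)\}}.$$
Then $\mathcal A_1=\{k\}$ and $\omega_k=n^{-\kappa}$, so success means returning exactly $\{k\}$.

The Kullback–Leibler divergence of the sample from the model with constant probability $1/4$ is at most $Dn^{1-2\kappa}$. By Fano's inequality, the average probability of success is at most $(Dn^{1-2\kappa}+\log2)/\log p$, which tends to zero. □

**Proof of Theorem 4.** Carry out Step 1, and use $(m,r)=(m_0,r_0)$. By Lemma 1, we may condition on $\zeta\le\eta/4$ and $N\ge\eta n/8$.

*The transformation.* Call the first $n''=\lceil8n'/\eta\rceil$ retained subjects candidates. Using only the profiles, assign to each candidate $m$ companions with the same profile from the remaining retained subjects, with no companion used twice.

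Accept a candidate if $Z>\tau$, or if $t_0<Z\le\tau$ and fewer than $r$ of its companions have larger $Z$. Output $(\mathbf x,Y\wedge t_0)$ for the first $n'$ accepted candidates. For these subjects, $Y\wedge t_0=T_1\wedge t_0$. If any step cannot be completed, return an arbitrary output.

*There are enough companions.* By Chernoff bounds, with probability $1-O(n^{-1})$ every profile $w$ has at most $D\{n''\pi(w)+\log n\}$ candidates and at least $dn\pi(w)$ other retained subjects. Since $n\pi(w)\ge(\log n)^3$ and $m=O(\log n)$, this suffices for large $n$. At a cost $O(n^{-1})$ in total variation, we may thus assume an unlimited supply of independent companions.

*Comparison with an ideal experiment.* By (A.3) and (A.9), a candidate's conditional acceptance probability differs from $b(V')$ by at most $n^{-2}$. At a further cost $O(n^{-1})$, each candidate is drawn from $P'$ and accepted if fewer than $r$ of $m$ independent Bernoulli$(V')$ variables equal one.

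In the ideal experiment, replace $P'$ by $P$ and $V'$ by $V_2$. Since $\Delta=0$, Lemma 1 shows that
$$\frac{dP'}{dP},\qquad \frac{V'}{V_2},\qquad \frac{1-V'}{1-V_2}$$
all lie in $[1-\zeta,1+\zeta]$. Each of the $n''(m+1)$ successive draws therefore has conditional squared Hellinger distance at most $\zeta^2$. The total variation distance between the two experiments is at most $\zeta\sqrt{n''(m+1)}$. Averaging with the tail bound in Lemma 1 gives $O\{(\log n)^{-1/2}\}$.

*The ideal output.* In the ideal experiment, acceptance is independent of $\mathbf x$ and has probability $\psi(1)\ge\eta/2$. So at least $n'$ candidates are accepted, except with probability $e^{-dn'}$. Accepted subjects are independent, and their covariates have the original law. By (2), their non-terminal times have conditional survival function $\tilde\psi\{S_1(t|\mathbf x)\}$, where $\tilde\psi=\psi/\psi(1)$. The bounds on the slopes follow from Lemma 2. □
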